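# Cyclic Sets, Heavy Cycles, and the Cycle Polytopes of Matroids over a Finite Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cycle of a matroid is a disjoint union of circuits, and a cyclic set is an arbitrary union of circuits. The cycles of a binary matroid are characterized by a parity condition, which yields an integer programming formulation. Grötschel asked what can replace this condition in the nonbinary case. We give an answer for matroids represented over a fixed finite field GF(q), q ≥ 3. The cyclic sets are the 0/1-solutions of a simple system of cocircuit inequalities, and we prove that their convex hull, shrunk by a factor of order 1/(q log² q), lies in the cycle polytope. In particular, every such matroid without coloops has a cycle that carries a constant fraction of any nonnegative weighting. The proof gives a randomized constant factor approximation algorithm, with polynomial expected running time, for the maximum weight cycle problem with nonnegative weights. Some constant loss is unavoidable: unless NP = coNP, no formulation in the original variables with efficiently certifiable inequalities approximates these cycle polytopes arbitrarily well.

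**MSC 2020.** 90C27, 90C57, 52B40, 05B35, 68W25

**Key words.** Nonbinary matroids, cycle polytopes, cyclic sets, integer programming formulations, approximation algorithms

## 1 Introduction

The cuts of a graph and its Eulerian subgraphs are the cycles of two binary matroids. Two elementary facts underlie the optimization of such objects. The cycles of a binary matroid are the integral solutions of an explicit system of inequalities, and a random cycle contains each element that is not a coloop with probability 1/2. Both facts hold because the cycles form a vector space over GF(2). In a nonbinary matroid they do not.

We show that both facts survive, up to a constant factor, over every fixed finite field (Theorem 4.1). We also show that the first fact does not survive exactly over any finite field other than GF(2), unless NP = coNP (Corollary 7.2). Our constant depends on the size of the field. For arbitrary matroids we obtain only a logarithmic factor.

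## 2 Matroids and Flows

Our terminology is that of Oxley [13], where the facts in this section can be found.

Let $M$ be a matroid on a set $E$ with $n\ge 1$ elements. A *cycle* is a union of pairwise disjoint circuits, and a *cyclic set* is any union of circuits. The empty set is both. A set is cyclic if and only if it meets no cocircuit in exactly one element. The *nullity* of $U\subseteq E$ is $\nu(U):=|U|-\operatorname{rank}(U)$. We write $\chi^U$ for the incidence vector of $U$, and $c(U):=\sum_{e\in U}c_e$ for $c\in\mathbb R^E$.

**Proposition 2.1.** *Let $U$ be cyclic, and let $\rho$ be the rank function of the dual matroid $N=(M|U)^*$. Then $N$ has no loops, the cyclic subsets of $U$ are the complements of the flats of $N$, and $\nu(U\setminus X)=\nu(U)-\rho(X)$ for all $X\subseteq U$.*

The flats of rank one of $N$ are called the *series classes* of $U$. They partition $U$, and every cyclic subset of $U$ is a union of series classes. Removing one class from $U$ leaves a cyclic set of nullity $\nu(U)-1$.

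Now suppose that $M$ is represented by the columns of a matrix over $\mathbb F=\mathrm{GF}(q)$. We call the vectors in the kernel of this matrix *flows*. The space of flows whose support lies in $S$ is denoted by $V(S)$.

**Proposition 2.2.**

(i) *The support of every flow is cyclic, and every cycle is the support of a flow.*

(ii) *For a cyclic set $S$, the space $V(S)$ has dimension $\nu(S)$, and the coordinate functionals $g\mapsto g_e$, $e\in S$, on this space represent $(M|S)^*$.*

By (ii), a flow in $V(S)$ can be prescribed arbitrarily on a basis of $(M|S)^*$ and is then unique. Its values on a basis of a flat determine its values on the whole flat.

## 3 Cycle Polytopes

The *cycle polytope* of $M$ is

$$P(M):=\operatorname{conv}\{\chi^C \mid C\text{ is a cycle of }M\}.$$

Maximizing a linear function over $P(M)$ is the *weighted cycle problem*. It contains the Chinese postman problem and the max-cut problem.

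If $M$ is binary, a set is a cycle if and only if it meets every cocircuit in an even number of elements. The incidence vectors of cycles are therefore the 0/1-solutions of

$$x(A)-x(D\setminus A)\le |A|-1\quad\text{for all cocircuits } D \text{ and all } A\subseteq D \text{ with } |A| \text{ odd}. \tag{3.1}$$

Building on Seymour's work on sums of circuits [15], Barahona and Grötschel [2] determined the binary matroids for which (3.1) and the bounds $0\le x_e\le 1$ describe $P(M)$. Optimization algorithms for this class are given in [8], and semidefinite relaxations for all binary matroids in [5].

Grötschel [6] turned to the nonbinary case. He described $P(M)$ completely for uniform matroids, by way of cardinality homogeneous set systems. He pointed out that no reasonable integer programming formulation was known for nonbinary matroids, and he asked for a condition that can take the place of cocircuit parity. His inequalities have since been carried over to other cardinality constrained problems; see, e.g., [10, 12]. We are not aware of an answer to his question, nor of an earlier constant factor guarantee for the weighted cycle problem, even for ternary matroids. For matroids given by an independence oracle, Jensen and Korte [9] showed that polynomially many queries cannot decide whether $E$ is a cycle.

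The difficulty is already visible over GF(3). A random flow has large support, but this support need not split into circuits. For example, three parallel elements support a ternary flow and do not form a cycle. One can pass to a random flow inside the support and repeat, but each round may lose a constant fraction of the weight.

## 4 Cyclic Sets

The inequalities (3.1) with $|A|=1$ are valid for $P(M)$ in every matroid. They read

$$x_e\le x(D\setminus\{e\})\quad\text{for all cocircuits } D \text{ and all } e\in D. \tag{4.1}$$

Their 0/1-solutions are exactly the incidence vectors of cyclic sets. We set

$$R(M):=\operatorname{conv}\{x\in\{0,1\}^E \mid x\text{ satisfies (4.1)}\}.$$

For a prime power $q\ge3$ we use the constants

$$\ell:=\lceil\ln (4q)\rceil,\qquad \alpha_q:=\frac1{720\,q\,\ell^2}.$$

We have not tried to optimize the numerical factor. We can now state the main theorem.

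**Theorem 4.1.** *Let $M$ be represented over $\mathrm{GF}(q)$, $q\ge3$.*

(a) *We have $\alpha_q\,R(M)\subseteq P(M)\subseteq R(M)$.*

(b) *There is a randomized algorithm that, given the representation, a cyclic set $U$, and $c\in\mathbb Q^E$, returns a cycle $C\subseteq U$ with $\mathbf E\,c(C)\ge\alpha_q\,c(U)$. Its expected running time is $n^{O(\log q)}$ times a polynomial in $q$ and the input length.*

The weights in (b) may have either sign. Thus, for every objective function, the integer program given by (4.1) has the same optimum value as the weighted cycle problem up to the factor $\alpha_q$, and each of its solutions can be converted into a cycle. For $q=2$ both statements hold with the factor $1/2$, by taking the support of a random flow in $V(U)$.

Part (b) is proved in Section 6. It implies (a): if $\alpha_q\chi^U$ were outside $P(M)$, some rational $c$ would satisfy $c(C)<\alpha_q c(U)$ for all cycles $C$.

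**Corollary 4.2.** *Let $M$ be a matroid without coloops that is represented over $\mathrm{GF}(q)$, $q\ge 3$, and let $w\in\mathbb R^E$ be nonnegative.*

(i) *Some cycle has weight at least $\alpha_q w(E)$.*

(ii) *If $M$ has no $k+1$ pairwise disjoint circuits, $k\geq 1$, then some circuit has weight at least $\alpha_q w(E)/k$.*

(iii) *$E$ is the union of at most $1+(\ln n)/\alpha_q$ cycles.*

*Proof.* The set $E$ is cyclic, so $\alpha_q\chi^E\in P(M)$. This gives (i), and (ii) follows. For (iii), apply (i) repeatedly with weight one on the elements not yet covered and weight zero on the others. □

Coloops lie in no cycle. Taking for $U$ the set of all other elements, we see that Theorem 4.1(b) is an $\alpha_q$-approximation algorithm for the weighted cycle problem with nonnegative weights.

**Example 4.3.** The cographic matroid of $K_m$ is representable over every field. Its largest cycle contains $\lfloor m^2/4\rfloor$ of its $\binom m2$ elements. Hence $\alpha_q$ cannot be replaced by a number larger than $1/2$, for any $q$.

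We end this section with two observations that hold for all matroids. The first removes negative weights.

**Lemma 4.4.** *Given a cyclic set $U$ and weights $c$, one can find in polynomial time a cyclic set $U'\subseteq U$ and nonnegative weights $w'$, zero outside $U'$, such that*

$$w'(U')\ge c(U)\qquad\text{and}\qquad w'(X)=c(X)\ \text{ for all cyclic } X\subseteq U'.$$

*Proof.* As long as the current set has a series class of negative weight, remove that class. Let $U'$ be the resulting cyclic set. For each series class of $U'$, place its total weight on one of its elements, and give all other elements weight zero. □

The second is a greedy bound. We write $H_k:=1+\frac12+\dots+\frac1k$.

**Proposition 4.5.** *Let $M$ be any matroid, $U$ a nonempty cyclic set, and $c$ a weight vector. With an independence oracle one can find in polynomial time a cycle $C\subseteq U$ with $c(C)\ge\max\{c(U),0\}/H_{\nu(U)}$.*

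*Proof.* Take $U'$ and $w'$ from Lemma 4.4. If $U'$ is empty, then $c(U)\le0$ and $C=\emptyset$ will do. Otherwise put $k:=\nu(U')$ and $U_k:=U'$. For $i=k,\dots,1$, obtain $U_{i-1}$ from $U_i$ by removing a series class of smallest weight, and call this weight $\omega_i$. Then $\nu(U_i)=i$ and $U_0=\emptyset$.

Let $C_i$ be the union of a maximal family of disjoint circuits in $U_i$. The set $U_i\setminus C_i$ has nullity zero. By Proposition 2.1, $C_i$ consists of at least $i$ series classes of $U_i$, so $w'(C_i)\ge i\,\omega_i$. Therefore

$$\max\{c(U),0\}\le w'(U')=\sum_{i=1}^k\omega_i\le H_k\max_i c(C_i).\qquad\square$$

The task of the next two sections is to remove the dependence on $\nu(U)$.

## 5 Heavy Layers and Random Flows

Our algorithm replaces part of a flow by random values and then recovers the weight lost in this way. The first lemma decides which part to replace. Its proof uses the classical chain of successively densest flats from the theory of principal partitions; see [4].

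**Lemma 5.1.** *Let $N$ be a loopless matroid on $S$ with rank function $\rho$, and let $w\ge0$ with $w(S)>0$. One can find in polynomial time flats $F\subseteq G$ and a number $L>0$ such that $T:=w(S\setminus F)$ is positive and*

(a) *$w(X\setminus F)\le(\rho(X)-\rho(F))\,T/L$ whenever $F\subseteq X\subseteq S$,*

(b) *$w(S\setminus G)\le T/(4q)$,*

(c) *$\rho(G)\le5\ell L$.*

*Proof.* Put $F_0:=\emptyset$. Given a flat $F_i$, write $\rho_i:=\rho(F_i)$ and $T_i:=w(S\setminus F_i)$. If $T_i>0$, choose $F_{i+1}$ among the sets $X\supsetneq F_i$ so as to maximize

$$\frac{w(X\setminus F_i)}{\rho(X)-\rho_i}.$$

Taking the closure does not decrease this ratio, so we may choose $F_{i+1}$ to be a flat. It can be computed by parametric submodular function minimization [4, 7]. Define $L_i$ by letting the maximum ratio be $T_i/L_i$. The chain ends with an index $s\geq 1$ for which $T_s=0$.

For $i<s$ we have $T_{i+1}=T_i\bigl(1-(\rho_{i+1}-\rho_i)/L_i\bigr)$. Consequently

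$$\rho_{i+1}-\rho_i\le L_i,\qquad T_{i+1}\le T_i\exp\bigl(-(\rho_{i+1}-\rho_i)/L_i\bigr). \tag{5.1}$$

Call an index $i<s$ *admissible* if $\rho_i\le2\ell L_i$. The index $0$ is admissible. Choose an admissible $i$ with $L_i$ as large as possible, and set $F:=F_i$ and $L:=L_i$. Then (a) holds.

Let $j>i$ be the first index with $j=s$ or $\rho_j>4\ell L$, and set $G:=F_j$. For $i\le h<j$ we have $\rho_h\le4\ell L$, and this implies $L_h\le2L$. Indeed, either $h$ is admissible and $L_h\le L$, or $L_h<\rho_h/(2\ell)\le2L$. By (5.1) and $\ell\ge 2$,

$$\rho_j\le4\ell L+2L\le5\ell L,$$

which is (c). If $j=s$, then (b) is trivial. Otherwise $\rho_j-\rho_i>2\ell L$, and (5.1) gives $T_j\le T_i\exp(-\ell)\le T/(4q)$. □

The second lemma is where the finiteness of the field is used. It concerns a cycle chosen in an arbitrary way inside the support of a random flow. If the cycle uses few elements of a fixed basis, then requiring a flow to vanish on it imposes only few independent conditions. The proof is a first moment estimate, of a kind familiar from the study of minimal codewords [1].

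**Lemma 5.2.** *Let $W\subseteq V'\subseteq\mathbb F^E$ be subspaces, and let $I\subseteq E$ be such that restriction to $I$ is a bijection from $V'$ to $\mathbb F^I$. For $X\subseteq E$, let $k(X)$ be the dimension of the projection of $W$ to $\mathbb F^X$.*

*Let $f'$ be uniformly distributed on a coset of $W$ in $V'$. Let $C$ be a random set, depending on $f'$ in any way, that is always contained in $\operatorname{supp}f'$ and is always the support of a vector of $V'$. Then, for $0<\varepsilon\le1$,*

$$\mathbf E\,k(C)\le q\,\varepsilon\,|I|+q\ln(q/\varepsilon)\;\mathbf E\,|C\cap I|.$$

*Proof.* A fixed set $X$ contains $k(X)$ coordinates on which the values of $f'$ are independent and uniform. Hence

$$\Pr[X\subseteq\operatorname{supp}f']\le(1-1/q)^{k(X)}\le\exp(-k(X)/q).$$

Consider the random variable

$$Z:=\sum_{\substack{g\in V'\\ \operatorname{supp}g\,\subseteq\,\operatorname{supp}f'}}\exp\bigl(k(\operatorname{supp}g)/q\bigr)\,(\varepsilon/q)^{|I\cap\operatorname{supp}g|}.$$

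The preceding estimate and the assumption on $I$ give

$$\mathbf E Z\le\sum_{g\in V'}(\varepsilon/q)^{|I\cap\operatorname{supp}g|}=\bigl(1+(q-1)\varepsilon/q\bigr)^{|I|}\le\exp(\varepsilon|I|).$$

One of the terms of $Z$ belongs to a vector with support $C$. Therefore

$$k(C)/q-\ln(q/\varepsilon)\,|C\cap I|\le\ln Z.$$

Take expectations and use $\mathbf E\ln Z\le\ln\mathbf EZ$. □

## 6 A Resampling Algorithm

Throughout this section $M$ is represented over $\mathrm{GF}(q)$ with $q\ge3$, and

$$\gamma:=2\alpha_q=\frac1{360\,q\,\ell^2},\qquad p:=96\,\ell,\qquad \sigma:=1-\frac1q .$$

The algorithm keeps a flow fixed on the flat $F$ of Lemma 5.1 and resamples it on $G\setminus F$. This costs weight of order $T/q$. It then finds a cycle $C_1$ in the new support recursively, under a small penalty for using elements of a basis $I$ of $G$. If $C_1$ uses many of these elements in spite of the penalty, its weight makes up for the loss. If it uses few, Lemma 5.2 shows that enough room remains for a second, disjoint cycle.

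**Algorithm 6.1 (CYCLE$(f,w,z,t)$).** The input consists of a flow $f$, nonnegative rational *weights* $w$ and *penalties* $z$ on $E$, and an integer $t\ge0$. The output is a cycle contained in $S:=\operatorname{supp}f$.

1. If $t=0$ or $w(S)=0$, return $\emptyset$.
2. If $\nu(S)\le p$, return the cycle given by Proposition 4.5 for the set $S$ and the weights $w-z$.
3. Apply Lemma 5.1 to $N:=(M|S)^*$ and $w$ to obtain $F$, $G$, $L$, and $T$. Choose disjoint sets $I_0,I_1,J$ such that, in $N$,
   - $I_0$ is a basis of $F$,
   - $I:=I_0\cup I_1$ is a basis of $G$,
   - $I\cup J$ is a basis of $S$.

   Set $d:=|I|$ and $\lambda:=T/(12qd)$.
4. Let $f'\in V(S)$ agree with $f$ on $I_0$, vanish on $J$, and take independent uniform values on $I_1$. Set $C_1:=\mathrm{CYCLE}(f',w,z+\lambda\chi^I,t-1)$.
5. With probability $1-3/q$, return $C_1$.
6. Let $W:=\{g\in V(S)\mid g\text{ vanishes on }I_0\cup J\}$. Let $U$ be the union of the supports of all $g\in W$ that vanish on $C_1$. Apply Lemma 4.4 to $U$ and $w-z$ to obtain $U'$ and $w'$.
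7. Choose $f''\in V(U')$ uniformly at random, set $C_2:=\mathrm{CYCLE}(f'',w',0,t-1)$, and return $C_1\cup C_2$.

The set $U$ is cyclic and disjoint from $C_1$. By induction on $t$, the output is therefore a cycle contained in $S$. Lemma 5.1 also gives

$$w(G\setminus F)\ge\frac{11}{12}\,T,\qquad |I_1|\ge\frac{11}{12}\,L\ge\frac d{6\ell}. \tag{6.1}$$

In particular $d\ge1$, so $\lambda$ is well defined.

We write $S':=\operatorname{supp}f'$ and $S'':=\operatorname{supp}f''$. If the algorithm returns in step 5, we put $S'':=C_2:=\emptyset$, and we still define $W$ and $U$ as in step 6. We first show that the recursion makes progress.

**Lemma 6.2.** *If a call reaches step 3, then $\mathbf E\bigl[\nu(S')^p+\nu(S'')^p\bigr]\le\sigma\,\nu(S)^p$.*

*Proof.* Write $\nu:=\nu(S)$ and $s:=p/\nu<1$. Suppose that a nonnegative random variable $\mu$ satisfies $\mu\le\nu-a-B$, where $B$ is binomial with $b$ trials and success probability $1/q$, and where $a\ge0$ and $a+b\ge\nu/(6\ell)$. Since $1-\exp(-s)\ge s/2$,

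$$\mathbf E\,\mu^p\le\nu^p\,\mathbf E\exp\bigl(-s(a+B)\bigr)\le\nu^p\exp\Bigl(-\frac{s(a+b)}{2q}\Bigr)\le\nu^p\exp(-8/q).$$

Every flow in $V(S')$ vanishes on $J$ and on the zeros of $f'$ in $I_1$. By (6.1), the estimate therefore applies to $\mu=\nu(S')$ with $a=|J|$ and $b=|I_1|$. In the same way, given $U'$ and given that step 7 is reached, it applies to $\mu=\nu(S'')$ with $a=\nu-\nu(U')$ and $b=\nu(U')$. Finally,

$$\Bigl(1+\frac3q\Bigr)\exp(-8/q)\le\frac{q+3}{q+8}\le\sigma.\qquad\square$$

The next proposition is the core of the proof. The last term in its bound accounts only for cutting off the recursion at depth $t$.

**Proposition 6.3.** *The output $C$ of $\mathrm{CYCLE}(f,w,z,t)$ satisfies*

$$\mathbf E\,(w-z)(C)\ge\gamma\bigl(w(S)-3z(S)\bigr)-\gamma\,w(E)\,\nu(S)^p\sigma^t. \tag{6.2}$$

*Proof.* We use induction on $t$. If the algorithm returns in step 1, the right-hand side is at most zero, because a nonempty cyclic set has positive nullity. If it returns in step 2, then (6.2) follows from Proposition 4.5, since $H_p\le p\le1/\gamma$.

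Now suppose that step 3 is reached. Let $K$ be the union of the supports of all vectors of $W$, and put

$$u:=\mathbf E\,|C_1\cap I|,\qquad \Delta_1:=\gamma\,w(E)\,\sigma^{t-1}\,\mathbf E\,\nu(S')^p,\qquad \Delta_2:=\gamma\,w(E)\,\sigma^{t-1}\,\mathbf E\,\nu(S'')^p .$$

*The first cycle.* Let $V'$ be the space of flows in $V(S)$ that vanish on $J$. Restriction to $I$ is a bijection from $V'$ to $\mathbb F^I$, and $f'$ is uniform on a coset of $W$ in $V'$. Thus every element of $K$ lies in $S'$ with probability exactly $\sigma$.

The flow $f'$ agrees with $f$ on $F$, so $F\subseteq S'$. If $e\in G\setminus F$, the coordinate functional of $e$ is a linear combination of those of $I$. Some element of $I_1$ has a nonzero coefficient in it, because $F$ is a flat. Hence $G\setminus F\subseteq K$. With Lemma 5.1(b) we obtain

$$\mathbf E\,w(S')\ge w(S)-\frac Tq-\frac T{4q},\qquad \mathbf E\,z(S')\le z(S)-\frac{z(K)}q .$$

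Apply the induction hypothesis to the call in step 4, whose penalties are $z+\lambda\chi^I$, and average over $f'$. Since $3\lambda|S'\cap I|\le3\lambda d=T/(4q)$, this gives

$$\mathbf E\,(w-z)(C_1)\ge\gamma\bigl(w(S)-3z(S)\bigr)-\frac{3\gamma T}{2q}+\frac{3\gamma\, z(K)}q+\lambda u-\Delta_1. \tag{6.3}$$

*The room left by the first cycle.* Let $k$ be the dimension of the projection of $W$ to $\mathbb F^{C_1}$, and let $X:=G\setminus U$. All vectors of $W$ vanish on $F$, so $F\subseteq X$.

The values of a flow in $V(S)$ on $G$ are determined by its values on $I$. Hence $V'$ and $V(S)$ have the same projection to $\mathbb F^X$, and its dimension is the rank $\rho(X)$ of $X$ in $N$. The vectors of $W$ that vanish on $C_1$ form a subspace of $V'$ of dimension $|I_1|-k$, and they vanish on $X$. Therefore

$$\rho(X)\le d-(|I_1|-k)=\rho(F)+k.$$

By (6.1) and Lemma 5.1(a),

$$w(U)\ge w(G\setminus F)-w(X\setminus F)\ge\frac{11}{12}\,T-\frac{kT}L. \tag{6.4}$$

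The cycle $C_1$ is the support of a flow. This flow lies in $V'$, since $C_1\subseteq S'\subseteq S\setminus J$. We may thus apply Lemma 5.2, and we do so with $\varepsilon:=1/(30q\ell)$. We have

$$q/\varepsilon=30q^2\ell\le(4q)^2\cdot2\ell\le\exp(3\ell),$$

and $d\le5\ell L$ by Lemma 5.1(c). Hence $\mathbf E\,k\le L/6+3q\ell u$. Substituting this into (6.4), and using $d\le 5\ell L$ once more, yields

$$\mathbf E\,w(U)\ge\frac34\,T-\frac{15\,q\,\ell^2\,T}{d}\,u. \tag{6.5}$$

*The second cycle.* Lemma 4.4 and the inclusion $U\subseteq K$ give

$$(w-z)(C_2)=w'(C_2),\qquad w'(U')\ge w(U)-z(K),\qquad w'(E)=(w-z)(U')\le w(E).$$

Step 7 is reached with probability $3/q$, independently of $C_1$. In that event each element of $U'$ lies in $S''$ with probability $\sigma$. The induction hypothesis and the bounds $2/3\le\sigma\le1$ imply

$$\mathbf E\,(w-z)(C_2)\ge\frac{3\gamma\sigma}q\bigl(\mathbf E\,w(U)-z(K)\bigr)-\Delta_2\ge\frac{2\gamma}q\,\mathbf E\,w(U)-\frac{3\gamma\,z(K)}q-\Delta_2 .$$

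The constants were chosen so that $30\gamma\ell^2T/d=\lambda$. With (6.5) we obtain

$$\mathbf E\,(w-z)(C_2)\ge\frac{3\gamma T}{2q}-\lambda u-\frac{3\gamma\,z(K)}q-\Delta_2. \tag{6.6}$$

When (6.3) and (6.6) are added, the terms in $T$, $u$, and $z(K)$ cancel. Lemma 6.2 gives $\Delta_1+\Delta_2\le\gamma\,w(E)\,\nu(S)^p\sigma^t$, and (6.2) follows. □

*Proof of Theorem 4.1(b).* Given the cyclic set $U$ and the weights $c$ of the theorem, take $U'$ and $w'$ from Lemma 4.4. Choose $f\in V(U')$ uniformly at random, put $t:=\lceil q\ln(6n^p)\rceil$, and let $C:=\mathrm{CYCLE}(f,w',0,t)$. Then $n^p\sigma^t\le1/6$, so Proposition 6.3 gives

$$\mathbf E\,c(C)=\mathbf E\,w'(C)\ge\gamma\Bigl(\sigma-\frac16\Bigr)w'(U')\ge\frac\gamma2\,w'(U')\ge\alpha_q\,c(U).$$

It remains to bound the running time. By Lemma 6.2, the sum of $\nu(S)^p$ over all calls at depth $h$ has expectation at most $\sigma^hn^p$. A call that reaches step 3 has $\nu(S)\ge1$ and makes at most two further calls. The expected number of calls is therefore at most $1+2qn^p$.

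Apart from its recursive calls, each call performs only Gaussian elimination, random sampling, and the computations of Lemma 4.4, Proposition 4.5, and Lemma 5.1. From one level of the recursion to the next, the total weight does not increase, each penalty grows by at most the total weight, and a common denominator of all weights and penalties is multiplied by at most $12qn$. The depth is at most $t$, so all numbers have polynomial length. □

## 7 Exact Formulations

For a binary matroid, Gaussian elimination decides whether $E$ is a cycle. Over every other finite field this question is hard, even in an approximate form.

We use a theorem of Petrank [14]. There is an $\eta>0$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring of the nodes leaves more than a fraction $\eta$ of the edges monochromatic. The idea of encoding colorings by prescribed Hamming distances goes back to Chvátal [3].

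**Theorem 7.1.** *There is a $\delta>0$ with the following property. For every prime power $q\ge3$, it is NP-hard to distinguish matroids represented over $\mathrm{GF}(q)$ in which $E$ is a cycle from those in which every cycle has fewer than $(1-\delta)|E|$ elements.*

*Proof.* We use three small matroids, called gadgets, each with a base point $\pi$.

- $\Gamma_0$ consists of $\pi$ and three elements parallel to it.
- $\Gamma_1$ is $U_{2,4}$ on $\{\pi,a,b,c\}$, with an element $a'$ added in parallel to $a$.
- $\Gamma_3$ is $U_{2,4}$ on $\{\pi,a,b,c\}$, with $a',b',c'$ added in parallel to $a,b,c$, respectively.

A gadget *admits load* $j$ if it has a family of circuits that covers $\pi$ exactly $j$ times and every other element exactly once. We need three facts.

- $\Gamma_0$ admits exactly the loads 1 and 3.
- $\Gamma_1$ admits load 2, by the circuits $\pi ab$ and $\pi a'c$. It does not admit load 0, since $\{a,a',b,c\}$ is not a cycle. It admits no load above 2, since each circuit through $\pi$ uses two of the other four elements.
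- $\Gamma_3$ admits load 3, by the circuits $\pi ab$, $\pi b'c$, and $\pi c'a'$. It does not admit load 1. Indeed, removing a circuit through $\pi$ leaves, up to symmetry, the set $\{a',b',c,c'\}$, which is not a cycle.

Let $H$ be a graph with $m\ge1$ edges and no isolated nodes. We construct a multigraph $\hat H$ on the nodes of $H$ and two new nodes $o$ and $r$. For every edge $uv$ of $H$ we introduce a *block* of seven new edges:

- edges $ou$ and $ov$, without a label;
- edges $ru$, $rv$, and $uv$, each labeled $\Gamma_1$;
- two parallel edges joining $o$ and $r$, labeled $\Gamma_0$ and $\Gamma_3$.

The multigraph $\hat H$ is connected and has no loops or bridges. Start with its cographic matroid. At each labeled edge, form the 2-sum with a new copy of the indicated gadget, identifying the edge with $\pi$. Call the result $M$. All summands are representable over $\mathrm{GF}(q)$, so $M$ is too, and a representation can be computed in polynomial time. Each block contributes $2+3\cdot4+3+6=23$ elements, so $|E|=23m$.

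The circuits of $M$ are of two kinds. Those of the first kind are the circuits of gadgets that avoid $\pi$. Those of the second kind arise from a minimal cut of $\hat H$ by replacing each labeled edge with $C\setminus\{\pi\}$, where $C$ is a circuit through $\pi$ of its gadget.

Suppose that $H$ has a proper coloring with color classes $X_1,X_2,X_3$. Consider the three cuts of $\hat H$ with shores $X_i\cup\{r\}$. Together they use each unlabeled edge once, each edge labeled $\Gamma_1$ twice, and each edge joining $o$ and $r$ three times. Split these cuts into minimal cuts. Every gadget admits its load, so we obtain a partition of $E$ into circuits.

Conversely, let $C$ be a cycle of $M$ with a fixed partition into circuits. Let $X_1,\dots,X_h$ be the shores not containing $o$ of the cuts that belong to its circuits of the second kind. For a node $x$ put $\varphi(x):=\{i\mid x\in X_i\}$. Then $\varphi(o)=\emptyset$, and an edge $xy$ lies in exactly $|\varphi(x)\triangle\varphi(y)|$ of the cuts.

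Assume that $C$ contains all 23 elements of the block of $uv$. Then each gadget of this block admits the corresponding load, and we draw the following conclusions.

- The two edges joining $o$ and $r$ force $|\varphi(r)|=3$.
- The unlabeled edges force $|\varphi(u)|=|\varphi(v)|=1$.
- The loads on $ru$ and $rv$ are at most 2, so $\varphi(u),\varphi(v)\subseteq\varphi(r)$.
- The load on $uv$ is positive, so $\varphi(u)\ne\varphi(v)$.

Use the three elements of $\varphi(r)$ as colors. Give a node $x$ of $H$ the color $i$ if $\varphi(x)=\{i\}\subseteq\varphi(r)$, and color the remaining nodes arbitrarily. Then every edge whose block is contained in $C$ is properly colored. If no block is contained in $C$, any coloring has this property. In both cases $H$ has a 3-coloring with at most $|E\setminus C|$ monochromatic edges. The theorem follows with $\delta:=\eta/23$. □

A *certifiable formulation* over $\mathrm{GF}(q)$ assigns to each represented matroid $M$ a system of linear inequalities in the variables $x_e$, $e\in E$. Each inequality must have polynomial length, and its membership in the system must have a certificate that can be checked in polynomial time. The number of inequalities is not restricted. The systems (3.1) and (4.1) are examples. We denote the convex hull of the 0/1-solutions of the system by $Q_I(M)$. The following argument is of the type introduced by Karp and Papadimitriou [11].

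**Corollary 7.2.** *Let $q\ge3$. If a certifiable formulation satisfies*

$$(1-\delta)\,Q_I(M)\subseteq P(M)\subseteq Q_I(M)$$

*for all matroids $M$ represented over $\mathrm{GF}(q)$, then* NP = coNP.

*Proof.* If $E$ is a cycle, then $\chi^E$ satisfies the system. If every cycle has fewer than $(1-\delta)|E|$ elements, then $(1-\delta)\chi^E\notin P(M)$, so $\chi^E$ violates an inequality of the system. This inequality and its certificate prove that $E$ is not a cycle. The negative instances of the NP-hard problem in Theorem 7.1 thus have short proofs. □

Assuming NP ≠ coNP, the best factor attainable by a certifiable formulation over $\mathrm{GF}(q)$, $q\ge3$, therefore lies between the constants $\alpha_q$ and $1-\delta$. The cocircuit inequalities (4.1) attain a constant factor.

We do not know whether Theorem 4.1(a) holds with a constant that is independent of the field. For matroids representable only over large or infinite fields, and for nonrepresentable matroids, our only field independent bound is the factor $1/H_{\nu(E)}$ of Proposition 4.5. We know of no matroid for which $\frac12R(M)\subseteq P(M)$ fails.

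## Bibliography

[1] A. Ashikhmin and A. Barg. Minimal vectors in linear codes. *IEEE Transactions on Information Theory*, 44:2010–2017, 1998.

[2] F. Barahona and M. Grötschel. On the cycle polytope of a binary matroid. *Journal of Combinatorial Theory, Series B*, 40:40–62, 1986.

[3] V. Chvátal. Recognizing intersection patterns. *Annals of Discrete Mathematics*, 8:249–251, 1980.

[4] S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*, pages 127–162. Springer, Berlin, 2009.

[5] J. Gouveia, M. Laurent, P.A. Parrilo, and R. Thomas. A new semidefinite programming hierarchy for cycles in binary matroids and cuts in graphs. *Mathematical Programming*, 133:203–225, 2012.

[6] M. Grötschel. Cardinality homogeneous set systems, cycles in matroids, and associated polytopes. In *The Sharpest Cut: The Impact of Manfred Padberg and His Work*, pages 99–120. MPS-SIAM, Philadelphia, 2004.

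[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin, second edition, 1993.

[8] M. Grötschel and K. Truemper. Decomposition and optimization over cycles in binary matroids. *Journal of Combinatorial Theory, Series B*, 46:306–337, 1989.

[9] P.M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11:184–190, 1982.

[10] V. Kaibel and R. Stephan. On cardinality constrained cycle and path polytopes. *Mathematical Programming*, 123:371–394, 2010.

[11] R.M. Karp and C.H. Papadimitriou. On linear characterizations of combinatorial optimization problems. *SIAM Journal on Computing*, 11:620–632, 1982.

[12] J.F. Maurras and R. Stephan. On the cardinality constrained matroid polytope. *Networks*, 57:240–246, 2011.

[13] J.G. Oxley. *Matroid Theory*. Oxford University Press, Oxford, second edition, 2011.

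[14] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4:133–157, 1994.

[15] P.D. Seymour. Matroids and multicommodity flows. *European Journal of Combinatorics*, 2:257–290, 1981.
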